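# THE RATE OF CONVERGENCE OF NON-STATIONARY TWO-STAGE METHODS FOR SECTORIAL SINGULAR SYSTEMS AND MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage multisplitting methods are considered for consistent systems with an irreducible singular $M$-matrix. The inner iterations are under-relaxed and of Jacobi or Gauss–Seidel type. Their number, and the delays in the data exchanged between blocks, may vary arbitrarily within fixed bounds. It is shown that the convergence factor is at most $e^{-c\lambda}$, where $\lambda$ is the spectral gap of the symmetrized Jacobi matrix. The constant $c$ depends on the relaxation parameter, on the two bounds, and on the angle of a sector containing the field of values of the scaled coefficient matrix. It does not depend on the order of the matrix, on its smallest entries, or on the partition. No symmetry is assumed. An example shows that, without a bound on the angle, exponentially many iterations may be needed. The proof rests on a weak Harnack inequality that holds uniformly over finite Markov generators with a given sector constant.

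**Key words.** Iterative methods, singular $M$-matrices, two-stage methods, asynchronous iterations, Markov chains, sector condition, Harnack inequality.

**AMS subject classification.** 65F10, 65C40, 60J27.

## 1. Introduction

Consider a consistent linear system

$$Ax=b, \tag{1}$$

where $A$ is an irreducible singular $M$-matrix of order $n\ge2$. The main example is $A=I-B$, $b=0$, with $B$ the column stochastic matrix of an irreducible Markov chain.

Let $\Delta$ be the diagonal of $A$ and fix $0<\omega<1$. We use an outer splitting $A=M-N$ and inner splittings $M=F_\ell-G_\ell$, $1\le\ell\le r$, of the form

$$F_\ell=\omega^{-1}\Delta-H_\ell,\qquad G_\ell=(\omega^{-1}-1)\Delta+U_\ell,\qquad H_\ell,\ U_\ell,\ N\ge O. \tag{2}$$

Thus $H_\ell+U_\ell+N=\Delta-A$, and each $F_\ell$ is a nonsingular $M$-matrix. The weights $E_\ell\ge O$ are diagonal and add up to $I$. This setting includes block Jacobi methods with under-relaxed Jacobi or Gauss–Seidel inner sweeps, and methods with overlap.

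ALGORITHM 1. Given $x_0$, put $x_i=x_0$ for $i<0$. For $i=1,2,\ldots$ and $1\le\ell\le r$, set $y_{\ell,0}=x_{i-1}$ and compute

$$F_\ell y_{\ell,j}=G_\ell y_{\ell,j-1}+N\tilde x_{\ell,i,j}+b,\qquad 1\le j\le q(\ell,i). \tag{3}$$

Then set $x_i=\sum_\ell E_\ell\,y_{\ell,q(\ell,i)}$.

Each component of $\tilde x_{\ell,i,j}$ is the corresponding component of one of $x_{i-1},\ldots,x_{i-1-d}$. These choices and the numbers $q(\ell,i)$ form the *schedule*. We call it $(\bar q,d)$-*admissible* if $0\le q(\ell,i)\le\bar q$, and if each $\ell$ has $q(\ell,i)\ge1$ at least once in any $d+1$ consecutive steps.

For $d=0$ this is the non-stationary method of Migallón, Penadés and Szyld [15]. Working with more general matrices and splittings, they proved convergence, under a positive-diagonal condition or after a shift, when $q(\ell,i)$ does not depend on $i$. For varying counts they assumed a norm in which all the iteration matrices, with their eigenprojections at one removed, are contractions. Bru, Elsner and Neumann [6] used paracontracting norms, and Borovac [5] used graph conditions. The case $d>0$ is a partially asynchronous iteration; see [3], [14].

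Inner counts are varied to keep processors busy, so one needs to know how much this can slow the iteration. For nonsingular $M$-matrices a weighted maximum norm bounds the rate for all schedules at once. For singular ones it gives only non-expansion. The classical arguments for products of stochastic matrices do prove convergence [3], [14], [16], but their bounds on the number of steps can be exponential in $n$; see the discussion in [17]. Spectral estimates for such products require control of the left Perron vectors [19], and here these vectors change with the schedule. Recent rates for asynchronous relaxation, such as that of Carson and Ma [7], concern positive definite matrices, random updates, and a relaxation parameter restricted by the delay. The closest results known to us concern speeds that do not change in time. Peres and Sousi [18] showed that bounded changes of holding probabilities alter the mixing time of a reversible chain by a bounded factor. Boczkowski, Peres and Sousi [4] showed that this can fail without reversibility.

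To state our result, let $Av=0$ and $w^TA=0$ with $v,w>0$; see [2]. Put

$$V=\operatorname{Diag}(v),\qquad P=V^{-1}(I-\Delta^{-1}A)V,\qquad \pi_z=\frac{w_za_{zz}v_z}{w^T\Delta v}.$$

The matrix $P$ is row stochastic, with invariant distribution $\pi$. Write $\pi(f)=\sum_z\pi_zf(z)$, $\langle f,g\rangle=\pi(fg)$, $\|f\|^2=\pi(f^2)$ and $\mathcal E(f)=\langle f,(I-P)f\rangle$. The *gap* $\lambda\in(0,2]$ is the minimum of $\mathcal E(f)$ subject to $\pi(f)=0$ and $\|f\|=1$. We say that $A$ is $K$-*sectorial* if

$$|\langle f,(I-P)g\rangle|\le K\,\mathcal E(f)^{1/2}\mathcal E(g)^{1/2}\qquad\text{for all real } f,g. \tag{4}$$

Equivalently, the field of values of $I-P$ in this inner product lies in the sector $|\arg\zeta|\le\arccos(1/K)$. Symmetric matrices and reversible chains have $K=1$.

Our main result, Theorem 4.4, is that every $(\bar q,d)$-admissible schedule converges to a solution $x^*$, and

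$$\|x_i-x^*\|_v\le C\,\pi_{\min}^{-1/2}e^{-c\lambda i}\,\|x_0-x^*\|_v. \tag{5}$$

Here $\|x\|_v=\max_z|x_z|/v_z$, and $c,C>0$ depend only on $K,\omega,\bar q,d$. Apart from the constants, (5) is the usual spectral bound for the stationary under-relaxed Jacobi method.

The error of Algorithm 1 is an expectation along a random walk. The schedule changes the clock of this walk but not the law of its path. This leads to the equation $\partial_t\mu=L(a\mu)$, where $L$ is a Markov generator and only upper and lower bounds on the speed $a(z,t)$ are known. For differential operators, such equations and their adjoints were treated by Krylov and Safonov [13] and by Fabes and Stroock [11], with constants that depend on the dimension. We prove a weak Harnack inequality in which (4) replaces all geometric hypotheses.

Section 2 contains preliminary results and Section 3 the Harnack inequality. In Section 4 we prove (5) and show that the dependence on $K$ cannot be removed. Section 5 gives classes of non-reversible chains for which $K$ is bounded independently of $n$.

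## 2. Notation and Preliminaries

In this section and the next, $\pi$ is a positive probability on a finite set $\mathcal X$ of *sites*. The operator

$$Lf(z)=\sum_{y\ne z}L_{zy}(f(y)-f(z)),\qquad L_{zy}\ge0,$$

satisfies $\pi(Lf)=0$ for all $f$. Its adjoint $L^*$ in $\ell^2(\pi)$ has the same properties. We put

$$\mathcal E(f)=-\langle f,Lf\rangle=\tfrac12\sum_{z\neq y}\pi_zL_{zy}(f(y)-f(z))^2,$$

and assume (4) with $-L$ in place of $I-P$. Multiplying $L$ by a positive number does not change $K$. If the gap is $\lambda$, then $\|e^{\sigma L}f-\pi(f)\|\le e^{-\lambda\sigma}\|f\|$.

For functions on $\mathcal X\times\mathbb R$ we write $[\![g]\!]=\int\pi(g(\cdot,t))\,dt$. The corresponding measure of a set is denoted by $|\cdot|$. All densities are taken with respect to $\pi$.

Fix $\Lambda\ge1$ and a continuous function $a:\mathcal X\times\mathbb R\to[1/\Lambda,1]$. A *supersolution* is a function $\mu\ge0$ on $\mathcal X\times\mathbb R$, of class $C^1$ in $t$, with $\partial_t\mu\ge L(a\mu)$.

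A *walker* is a Markov chain $\xi_\sigma$ with generator $L^*$, together with a clock $t(\sigma)$ satisfying $dt/d\sigma=1/a(\xi_\sigma,t)$. We call $\sigma$ its *age* and $t$ its *time*. Then

$$\sigma\le t(\sigma)-t(0)\le\Lambda\sigma. \tag{6}$$

If $\xi_0$ has density $f$, then $\xi_\sigma$ has density $e^{\sigma L}f$. As a function of time, the density of a walker started at time $t_0$ solves $\partial_t\nu=L(a\nu)$. This linear system has nonnegative off-diagonal coefficients. Hence a supersolution that dominates the density at time $t_0$ dominates it at all later times. We refer to this as *comparison*.

A *source* is a family $\mathcal F(z,dt)$ of finite nonnegative measures on $\mathbb R$ with bounded support. Its *site density* is $f(z)=\mathcal F(z,\mathbb R)$. Start walkers according to $\pi_z\mathcal F(z,dt)$, and remove each at an independent exponential age of mean one. Let $\nu=\nu_{\mathcal F}$ be the density of the walkers present at time $t$. Then, in the sense of distributions,

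$$\partial_t\nu=L(a\nu)-a\nu+\mathcal F. \tag{7}$$

Changing variables from time to age gives, for $g\ge0$,

$$[\![a\nu g]\!]=\mathbb E\int_0^\infty e^{-\sigma}g(\xi_\sigma,t(\sigma))\,d\sigma, \tag{8}$$

where $\mathbb E$ has total mass $\pi(f)$. In particular, $\int a\nu\,dt=\int_0^\infty e^{-\sigma}e^{\sigma L}f\,d\sigma$.

The first tool follows from the maximal ergodic theorem in $L^2$ [10, Section VIII.7], applied first to translations in $t$ and then to $e^{\sigma L}$.

THEOREM 2.1. *For $g\ge0$, let $g^*(z,t)$ be the supremum, over $s,s'>0$, of the mean of $(e^{\sigma L}g(\cdot,t-\tau))(z)$ over $(\sigma,\tau)\in[0,s]\times[0,s']$. Then $[\![(g^*)^2]\!]\le C_0[\![g^2]\!]$, with an absolute constant $C_0$.*

The next lemma produces a set to which the chain returns during any prescribed interval of ages.

LEMMA 2.2. *Given $B_0,\varepsilon>0$, there is $c_1=c_1(K,B_0,\varepsilon)>0$ with the following property. If $\gamma\ge0$, $\gamma\ne0$ and $\mathcal E(\gamma)\le B_0\|\gamma\|^2$, then some nonempty set $S\subset\{\gamma>0\}$ satisfies*

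$$\int_\sigma^{\sigma+\varepsilon}\langle 1_S,e^{uL}1_S\rangle\,du\ge c_1\pi(S),\qquad 0\le\sigma\le1.$$

*Proof.* We have $2\int_0^\infty\mathcal E(e^{uL}\gamma)\,du\le\|\gamma\|^2$. By (4) and the Cauchy–Schwarz inequality,

$$\|\gamma\|^2-\langle\gamma,e^{uL}\gamma\rangle\le K(B_0u/2)^{1/2}\|\gamma\|^2.$$

Choose $u_0=u_0(K,B_0)$ so that the right side equals $\|\gamma\|^2/8$. For the stationary chain, $\mathbb E(\gamma(\xi_0)-\gamma(\xi_{u_0}))^2\le\|\gamma\|^2/4$. Therefore

$$\mathbb E\big(\gamma^2(\xi_0)-\gamma^2(\xi_{u_0})\big)_+=\tfrac12\mathbb E\big|\gamma^2(\xi_0)-\gamma^2(\xi_{u_0})\big|\le\tfrac12\|\gamma\|^2.$$

As in Cheeger's inequality, write both ends as integrals over the level sets of $\gamma^2$. Some nonempty level set $S$ then has $\mathbb P(\xi_0\in S,\ \xi_{u_0}\notin S)\le\pi(S)/2$.

The entire function $\Theta(u)=\langle1_S,e^{uL}1_S\rangle/\pi(S)$ is nonnegative for $u>0$, and $\Theta(u_0)\ge1/2$. For complex $g$, (4) gives $|\operatorname{Im}\pi(\bar gLg)|\le-K\operatorname{Re}\pi(\bar gLg)$. Hence $e^{uL}$ is a contraction, and $|\Theta(u)|\le1$, in the sector $K|\operatorname{Im}u|<\operatorname{Re}u$.

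Suppose that no $c_1$ exists. By Montel's theorem, a sequence of such functions converges locally uniformly in the sector to a holomorphic function that vanishes on a real interval and is at least $1/2$ at $u_0$. This is impossible. □

We also need an energy bound summed over all scales. Put $\beta(x)=x/(1+x)$.

LEMMA 2.3. *Let $g\ge0$ be bounded, measurable and supported in $\mathcal X\times[1,3]$. Let $\Pi\subset[0,\infty)\times[0,2]$ be a rectangle with sides parallel to the axes. Let $D_{s,u}(\cdot,t)$ be the mean of $e^{\sigma L}g(\cdot,t-\tau)$ over $(\sigma,\tau)\in(u,0)+s\Pi$. Then, for $\varepsilon>0$ and $0<s_0\le1$,*

$$\sum_{s=s_0,\,s_0/2,\,s_0/4,\ldots}\ \int_{\varepsilon s/2}^{\varepsilon s}\int_{\mathbb R}\mathcal E\big(\beta(D_{s,u}(\cdot,t))\big)\,dt\,du\le2.$$

*Proof.* Put $\Phi(s,u)=[\![\beta(D_{s,u})]\!]$, so that $0\le\Phi\le4$. For $x,y\ge0$,

$$\beta'(x)(y-x)-\beta(y)+\beta(x)=\frac{(y-x)^2}{(1+x)^2(1+y)}\ge(\beta(y)-\beta(x))^2.$$

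Since $\partial_uD=LD$ and $\pi(L\beta(D))=0$, this gives $\partial_u\Phi\ge2\int\mathcal E(\beta(D))\,dt$.

The rectangle $s\Pi$ is tiled by four translates of $(s/2)\Pi$, by vectors with nonnegative coordinates. Thus $D_{s,u}$ is obtained from $D_{s/2,u}$ by an averaging operator that preserves $[\![\cdot]\!]$. Jensen's inequality gives $\Phi(s,u)\ge\Phi(s/2,u)$. Twice the term with index $s$ is therefore at most $\Phi(s,\varepsilon s)-\Phi(s/2,\varepsilon s/2)$, and the sum telescopes. □

Note that this bound does not depend on the size of $g$.

## 3. A Weak Harnack Inequality

We first show that no choice of speed can concentrate the walkers on a small part of $\mathcal X\times\mathbb R$. The statement was suggested by results on measures satisfying a differential constraint, due to De Philippis and Rindler [9] and to Arroyo-Rabasa et al. [1]. Those results are not used in the proof.

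LEMMA 3.1. *There is $C_1=C_1(K,\Lambda)$ such that, for every source with site density $f\le1$, the function $\nu=\nu_{\mathcal F}$ satisfies $[\![(1+\nu)\log(1+\nu)]\!]\le C_1\pi(f)$. In particular,*

$$[\![\nu\,1_{\{\nu>M_0\}}]\!]\le C_1\pi(f)/\log M_0,\qquad M_0>1. \tag{9}$$

*Proof.* In this proof $C$ depends only on $K$ and $\Lambda$. Put $m=\pi(f)$ and $\rho=a\nu$. By (8), $\int\rho\,dt\le1$ at each site, $[\![\rho]\!]=m$, and $[\![\nu]\!]\le\Lambda m$.

*Step 1: smoothing in time.* Let $s_j=(-2)^{-j}$ for $j\ge0$, and let $\zeta_j$ be independent exponential variables of mean one. For a function or measure $g$, let $g_j$ be its convolution in $t$ with the law of $\sum_{k\ge j}s_k\zeta_k$. Convolution with the law of $s_k\zeta_k$ inverts $1+s_k\partial_t$. Hence

$$s_j\partial_tg_j=g_{j+1}-g_j. \tag{10}$$

If $g\ge0$, then also $(1+s_{j+1}\partial_t)g_j\ge0$, which means that $g_{j+1}\le3g_j$. The functions $\nu_j$ and $\rho_j$ are smooth, and they are integrable together with their derivatives. So no boundary terms arise below.

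Put $u_j=1+\nu_j$, $p_j=1+\rho_j$ and $\alpha_j=u_j/p_j\in[1,\Lambda]$. Then $u_{j+1}\le3u_j$, $p_{j+1}\le3p_j$ and $1\le p_j\le1+2^j$. By (7),

$$\partial_tu_j=Lp_j+h_j,\qquad h_j=\mathcal F_j-\rho_j,\qquad[\![\,|h_j|\,]\!]\le2m. \tag{11}$$

Define

$$T_j=[\![(u_{j+1}-u_j)^2/u_j]\!],\qquad Z_j=[\![p_{j+1}(\alpha_{j+1}-\alpha_j)^2]\!],\qquad\mathcal I_j=2^{-j}\!\int\mathcal E(\sqrt{p_j})\,dt.$$

Since $|u_{j+1}-u_j|\le2u_j$, we have $T_j\le4\Lambda m$.

Let $\Psi$ be smooth with $\Psi(1,1)=0$, and expand $\Psi(u_{j+1},p_{j+1})$ about $(u_j,p_j)$. By (10) the linear term is $s_j\partial_t\Psi(u_j,p_j)$, and its integral is zero. For $\Psi=(u-p)^2/p$, the remainder is exactly $p_{j+1}(\alpha_{j+1}-\alpha_j)^2$. As $0\le\Psi(u_j,p_j)\le\Lambda\nu_j$, we obtain

$$\sum_jZ_j\le\Lambda^2m. \tag{12}$$

For $\Psi=u\log u$, the remainder is at most $(u_{j+1}-u_j)^2/u_j$, and $[\![u_0\log u_0]\!]\le Cm$. Moreover $\nu_j\to\nu$ in $L^1$. By Fatou's lemma, it is enough to show that $\Sigma_k=\sum_{j\le k}T_j$ is at most $Cm$ for all $k$.

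*Step 2: the spatial energy.* The inequality $\log x\ge1-1/x$ gives $2\mathcal E(\sqrt p)\le-\langle Lp,\log p\rangle$ for $p>0$. Put $Y_j=[\![\partial_tu_j\log\alpha_j]\!]$. Since $[\![\partial_tu_j\log u_j]\!]=0$, (11) yields

$$2\mathcal I_j\le2^{-j}\big(Y_j+2(j+1)m\big).$$

Integration by parts gives

$$Y_{j+1}-Y_j=[\![\partial_tu_{j+1}(\log\alpha_{j+1}-\log\alpha_j)]\!]-[\![(u_{j+1}-u_j)\,\partial_t\log\alpha_j]\!].$$

By (10), $s_j\partial_t\alpha_j=(p_{j+1}/p_j)(\alpha_{j+1}-\alpha_j)$. Applying the Cauchy–Schwarz inequality to each term, we find

$$|Y_{j+1}-Y_j|\le C2^j\big((T_j+T_{j+1})Z_j\big)^{1/2}.$$

Also $|Y_0|\le Cm$. Summing the geometric series, and using (12) and $T_{k+1}\le4\Lambda m$, we get

$$\sum_{j\le k+1}\mathcal I_j\le Cm+C(m\Sigma_k)^{1/2}. \tag{13}$$

*Step 3: the sector condition.* Put $\theta_j=p_{j+1}/p_j-1\in[-1,2]$. Then $u_{j+1}-u_j=u_j\theta_j+p_{j+1}(\alpha_{j+1}-\alpha_j)$. Multiply this by $(u_{j+1}-u_j)/u_j$ and use (10) and (11). The result is

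$$T_j\le2^{-j}\big|[\![\theta_jLp_j]\!]\big|+4\cdot2^{-j}m+(3T_jZ_j)^{1/2}.$$

Write $\phi=\sqrt{p_j}$ and $\tilde\phi=\sqrt{p_{j+1}}$. From

$$L(\phi^2)(z)=2\phi(z)L\phi(z)+\sum_{y\ne z}L_{zy}(\phi(y)-\phi(z))^2$$

and (4), we have

$$|\langle\theta_j,Lp_j\rangle|\le2K\,\mathcal E(\phi\theta_j)^{1/2}\mathcal E(\phi)^{1/2}+4\mathcal E(\phi).$$

Now $\phi\theta_j=\tilde\phi^2/\phi-\phi$ is a Lipschitz function of $(\phi,\tilde\phi)$ on the convex set $0<\tilde\phi\le\sqrt3\,\phi$. Hence $\mathcal E(\phi\theta_j)\le C(\mathcal E(\phi)+\mathcal E(\tilde\phi))$, and

$$T_j\le C\big(\mathcal I_j+\mathcal I_{j+1}+Z_j+2^{-j}m\big).$$

With (12) and (13), this gives $\Sigma_k\le Cm+C(m\Sigma_k)^{1/2}$. Since $\Sigma_k$ is finite, $\Sigma_k\le Cm$. □

The next result plays the part of De Giorgi's lemma on intermediate values [8]. The stopping rule in its proof is a variant of F. Riesz's rising sun argument.

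PROPOSITION 3.2. *For $0<\eta<1$ there are $\lambda_0>0$ and $0<\kappa<1$, depending only on $K,\Lambda,\eta$, with the following property. Let $L$ have gap at least $\lambda_0$, and let $\mu$ be a supersolution such that*

*(a) $|\{\mu\ge1\}\cap(\mathcal X\times J)|\ge\eta$ for every interval $J\subset[1,3]$ of length $1/2$, and*

*(b) $|\{\mu<1\}\cap(\mathcal X\times[2,3])|\ge\eta$.*

*Then $|\{\kappa\le\mu<1\}\cap(\mathcal X\times[1,3])|\ge\kappa$.*

*Proof.* Let $\chi$ and $\chi'$ be the indicators of $\{\mu\ge1\}$ and $\{\mu\ge\kappa\}$, both set to zero outside $\mathcal X\times[1,3]$. Suppose that $[\![\chi'-\chi]\!]<\kappa$. Put $\varepsilon=1/(40\Lambda)$. A number $0<\delta\le\eta/7$, and then $\kappa$, will be chosen at the end.

*Step 1: a stopping scale for many points.* Consider the triangles

$$\Gamma_s=\{(\sigma,\tau):0<\tau\le s,\ \varepsilon\tau\le\sigma\le8\varepsilon\tau\}.$$

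Let $\mathcal A_sg(\cdot,t)$ be the mean of $e^{\sigma L}g(\cdot,t-\tau)$ over $\Gamma_s$.

Fix $t\in[2,3]$. The rectangle $[2\varepsilon,3\varepsilon]\times[1/2,1]$ occupies one seventh of $\Gamma_1$. The mean $g$ of $e^{\sigma L}\chi(\cdot,t-\tau)$ over this rectangle has $\pi(g)\ge2\eta$ by (a), and $\|g-\pi(g)\|\le e^{-\varepsilon\lambda_0}$. Choose $\lambda_0$ with $e^{-2\varepsilon\lambda_0}\le\eta^3/4$. By Chebyshev's inequality, $\pi(\{\mathcal A_1\chi(\cdot,t)\le\delta\})\le\eta/4$.

Next, $\Gamma_s$ occupies more than a third of $[0,8\varepsilon s]\times[0,s]$. By Theorem 2.1, the set where $\sup_s\mathcal A_s(\chi'-\chi)>\delta$ has measure at most $\eta/4$, provided that

$$36\,C_0\kappa\le\eta\delta^2. \tag{14}$$

By (b), there is therefore a set $\Xi\subset\mathcal X\times[2,3]$, with $|\Xi|\ge\eta/2$, on which

$$\mu<1,\qquad\mathcal A_1\chi>\delta,\qquad\sup_s\mathcal A_s(\chi'-\chi)\le\delta.$$

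Let $k_0$ be the least positive integer with $2^{1/k_0}\le1+\varepsilon$, and put $s_j=2^{-j/k_0}$. At a point of $\Xi$ we have $\mathcal A_s\chi\to0$ as $s\to0$, because $\mu$ is continuous and $\mathcal X$ is finite. Let $j\ge1$ be the first index with $\mathcal A_{s_j}\chi\le\delta$. At this point $\mathcal A_{s_j}\chi'\le2\delta$, while the mean of $e^{\sigma L}\chi(\cdot,t-\tau)$ over $\Gamma_{s_{j-1}}\setminus\Gamma_{s_j}$ exceeds $\delta$.

Define $D^+_{s,u}$ and $D^-_{s,u}$ as in Lemma 2.3, from $\chi$ and $\chi'$ respectively, with the rectangles

$$\Pi^+=[0,16\varepsilon]\times[1,1+\varepsilon],\qquad\Pi^-=[\varepsilon,2\varepsilon]\times[1/2,1].$$

Let $s=s_j$ and $\varepsilon s/2\le u\le\varepsilon s$. Then $(u,0)+s\Pi^+$ contains $\Gamma_{s_{j-1}}\setminus\Gamma_{s_j}$, which occupies a fraction $c_2=c_2(\Lambda)>0$ of it. The rectangle $(u,0)+s\Pi^-$ lies in $\Gamma_s$ and occupies one seventh of it. Thus each point of $\Xi$ has an index $j$ for which

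$$D^+_{s_j,u}\ge c_2\delta,\qquad D^-_{s_j,u}\le14\delta\qquad\text{for all }u\in[\varepsilon s_j/2,\varepsilon s_j]. \tag{15}$$

*Step 2: selection of one scale.* The function $\psi=\min\{1,(6\beta-2)_+\}$ vanishes on $[0,1/2]$ and equals one on $[1,\infty)$. Put

$$\gamma_{j,u}=\psi\Big(\frac{D^+_{s_j,u}}{c_2\delta}\Big)\Big[1-\psi\Big(\frac{D^-_{s_j,u}}{28\delta}\Big)\Big].$$

Its energy is at most $72\,[\mathcal E(\beta(D^+/(c_2\delta)))+\mathcal E(\beta(D^-/(28\delta)))]$. Apply Lemma 2.3 to $\chi/(c_2\delta)$ and to $\chi'/(28\delta)$, for each residue of $j$ modulo $k_0$. This gives

$$\sum_{j\ge1}\int_{\varepsilon s_j/2}^{\varepsilon s_j}\int_2^3\mathcal E(\gamma_{j,u})\,dt\,du\le288k_0.$$

On the other hand, $\gamma_{j,u}=1$ wherever (15) holds. Hence

$$\sum_{j\ge1}\frac1{s_j}\int_{\varepsilon s_j/2}^{\varepsilon s_j}\int_2^3\|\gamma_{j,u}\|^2\,dt\,du\ge\frac\varepsilon2|\Xi|\ge\frac{\varepsilon\eta}4.$$

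It follows that, for some $j$, $u$ and $t_0\in[2,3]$, the function $\gamma=\gamma_{j,u}(\cdot,t_0)$ is nonzero and

$$s_j\mathcal E(\gamma)\le B_0\|\gamma\|^2,\qquad B_0=2304\,k_0/(\varepsilon\eta).$$

The constant $B_0$ does not depend on $\delta$ or $\kappa$.

Replace $L$ by $s_jL$, $t$ by $(t-t_0)/s_j$, and $u$ by $u/s_j\in[\varepsilon/2,\varepsilon]$. This preserves $K$ and $\Lambda$. Write $D^\pm$ for the two selected functions on $\mathcal X$. Lemma 2.2 supplies $c_1=c_1(K,B_0,\varepsilon)$ and a set $S\subset\{\gamma>0\}$. On $S$ we have $D^+>c_2\delta/2$ and $D^-<28\delta$.

*Step 3: walkers that return to $S$.* Choose $\tau$ uniformly in $[1,1+\varepsilon]$ and start walkers at time $-\tau$ with density $\chi(\cdot,-\tau)$. By comparison, $\mu$ dominates their density at all times.

Observe these walkers at an independent age, uniform in $[u,u+16\varepsilon]$. Their sites have density $D^+$. By (6), their times lie in $[-1-\varepsilon,-1+17\Lambda\varepsilon]$. Keep a walker observed at $z\in S$ with probability $c_2\delta/(2D^+(z))$, and discard all others. The retained sites and times form $(c_2\delta/2)\mathcal F$, where $\mathcal F$ is a source with site density $1_S$. By the Markov property, $\nu=\nu_{\mathcal F}$ satisfies

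$$\mu\ge(c_2\delta/2)\,\nu. \tag{16}$$

Let $h$ be the mean of $e^{\sigma L^*}1_S$ over $\sigma\in[u+\varepsilon,u+2\varepsilon]$. Then $0\le h\le1$ and $\pi(h)=\pi(S)$. A walker from $\mathcal F$ with age in $[\varepsilon,2\varepsilon]$ has its time in $[-1,-1/2]$, since $19\Lambda\varepsilon<1/2$. By (8) and Lemma 2.2,

$$\int_{-1}^{-1/2}\langle\nu,h\rangle\,dt\ge\int_\varepsilon^{2\varepsilon}e^{-\sigma}\langle e^{\sigma L}1_S,h\rangle\,d\sigma\ge c_3\pi(S),\qquad c_3=c_1/e. \tag{17}$$

We split the left side into three parts. The set $\{\nu<c_3/2\}$ contributes at most $c_3\pi(S)/4$. By (9), so does the set $\{\nu>M_0\}$, where $\log M_0=4C_1/c_3$. On the remaining set, (16) gives $\chi'=1$, provided that

$$\kappa\le c_2c_3\delta/4. \tag{18}$$

Here we use that the interval $[-1,-1/2]$ corresponds to a part of the original interval $[1,3]$. The remaining set thus contributes at most

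$$M_0\int_{-1}^{-1/2}\langle\chi',h\rangle\,dt=\frac{M_0}2\langle D^-,1_S\rangle\le14M_0\delta\,\pi(S).$$

So (17) forces $\delta\ge c_3/(28M_0)$. But $c_3$ and $M_0$ depend only on $K,\Lambda,\eta$. Choosing $\delta$ below this value, and then $\kappa$ satisfying (14) and (18), gives a contradiction. □

THEOREM 3.3. *For $0<\eta<1$ there are $\lambda_1,c_4>0$, depending only on $K,\Lambda,\eta$, with the following property. Let $L$ be $K$-sectorial with gap at least $\lambda_1$. Let $\mu$ be a supersolution for a speed with values in $[1/\Lambda,1]$, and put $\bar\mu=\int_0^1\mu\,dt$. If $\pi(\min\{1,\bar\mu\})\ge\eta$, then*

$$|\{\mu<c_4\}\cap(\mathcal X\times[2,3])|<1/4.$$

*Proof.* Let $f=\min\{1,\bar\mu\}$ and $\mathcal F=(f/\bar\mu)\,\mu\,1_{[0,1]}\,dt$, with $\mathcal F=0$ at sites where $\bar\mu=0$. Comparison, integrated over the starting time, shows that $\nu=\nu_{\mathcal F}\le\mu$.

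At times in $[1,3]$ every walker has started and has age at most $3$. Hence $\int_J\pi(\nu)\,dt\ge e^{-3}\pi(f)/2$ for each interval $J\subset[1,3]$ of length $1/2$. Put $\theta_0=e^{-3}\eta/4$ and $\log M_0=8e^3C_1$. The set $\{\nu<\theta_0\}$ contributes at most $e^{-3}\pi(f)/8$ to this integral, and by (9) so does $\{\nu>M_0\}$. Therefore

$$|\{\mu\ge\theta_0\}\cap(\mathcal X\times J)|\ge\eta',\qquad\eta'=\theta_0/M_0<1/4.$$

Let $\lambda_1=\lambda_0$ and $\kappa$ be given by Proposition 3.2 for $\eta'$. Take an integer $k_1>2/\kappa$ and put $c_4=\theta_0\kappa^{k_1}$. If the conclusion fails, the proposition applies to $\mu/(\theta_0\kappa^k)$ for each $0\le k<k_1$. It yields $k_1$ disjoint subsets of $\mathcal X\times[1,3]$, each of measure at least $\kappa$. This is impossible, since the whole set has measure $2$. □

## 4. Convergence Rate of Non-stationary Methods

We return to Algorithm 1, with $\mathcal X=\{1,\ldots,n\}$ and with $P,\pi,\lambda$ as in Section 1. Let $\hat x$ be a solution of (1) and put $e_i=V^{-1}(x_i-\hat x)$. Scaled in the same way, the errors of the inner iterates in (3) satisfy

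$$y_j=(1-\omega)y_{j-1}+\omega\big(\tilde H_\ell y_j+\tilde U_\ell y_{j-1}+\tilde N\tilde e\big), \tag{19}$$

where the three matrices are nonnegative and add up to $P$.

Let $\Omega=\mathcal X\times\{0,\ldots,d\}$ and $\mathbf e_i(z,k)=e_{i-k}(z)$. Then $\mathbf e_i=\mathcal T_i\mathbf e_{i-1}$, where $\mathcal T_i$ is the transition matrix of the following random step.

From $(z,k)$ with $k\ge1$, go to $(z,k-1)$. From $(z,0)$, choose $\ell$ with probability $(E_\ell)_{zz}$, and start at site $z$ and level $q(\ell,i)$. At a site $z$ and a level $j\ge1$ there are two possible moves.

- With probability $1-\omega$, *stay* at $z$ and lower the level by one.
- With probability $\omega P_{zy}$, *jump* to $y$. In proportion to the three terms of $P_{zy}$ in (19), keep the level, lower it by one, or end the step at $(y,k)$, where $k$ is the delay used for the component $y$.

On reaching level zero at a site $z$, end the step at $(z,0)$. The step ends almost surely. The expected final values of $\mathbf e_{i-1}$ satisfy (19), which has a unique solution because $\omega<1$. This justifies the description of $\mathcal T_i$.

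Fix $i$, and let $W_t=\mathcal T_{i-t}$ for $t\ge0$. For indices $i-t\le0$ we extend the schedule by taking all counts equal to one and no delays. The next three lemmas use only admissibility, so they also hold for every shift of the sequence $W_t$.

Let $T\ge d+1$ be an integer. An *injection* is a family $f_0,\ldots,f_{T-1}$ of nonnegative measures on $\Omega$; we put $f_t=0$ for other $t$. Its evolution is $m_t=m_{t-1}W_{t-1}+f_t$, with $m_t=0$ for $t<0$. The site density of a measure $m$ is $[m](z)=\sum_km(z,k)/\pi_z$. Put $f=\sum_t[f_t]$ and $p_t=[m_t]$. Let $\pi_z\rho_t(z)$ be the expected number of jumps from $z$ during the step from $t$ to $t+1$. Finally, let $L_0=P^*-I$. This generator is $K$-sectorial and has gap $\lambda$.

LEMMA 4.1. *There is $C=C(\omega,\bar q,d)$ such that, for all integers $t$,*

$$p_{t+1}-p_t=L_0\rho_t+[f_{t+1}], \tag{20}$$

$$\rho_t\le Cp_{t+1},\qquad p_t\le C\sum_{k=0}^{2d}\rho_{t+k}, \tag{21}$$

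$$m_{t+k}(z,0)\ge(1-\omega)^{\bar qk}\pi_zp_t(z)\qquad(k\ge d). \tag{22}$$

*Proof.* Every jump from $z$ has destination law $P_{z\cdot}$. Counting arrivals and departures gives (20). The probability of making no jump in one step is at least $(1-\omega)^{\bar q}$, which gives (22).

Each visit to $z$ at a positive level is followed only by stays with probability at least $(1-\omega)^{\bar q}$. In one step a path has at most $\bar q$ visits of this kind, and if it has one, it ends at $z$. So the expected number of all visits to $z$ at positive levels is at most $\bar q(1-\omega)^{-\bar q}\pi_zp_{t+1}(z)$. This proves the first part of (21).

A path at site $z$ reaches $(z,0)$ within $d$ steps. While it remains there, it jumps in each step with probability at least $\omega\sum(E_\ell)_{zz}$, the sum being over those $\ell$ with a positive count. Over $d+1$ consecutive steps these sums add up to at least one. Hence the path jumps from $z$ within $2d+1$ steps with probability at least $1-e^{-\omega}$. □

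LEMMA 4.2. *Put $\bar p=T^{-1}\sum_te^{-t/T}p_t$. There is $C_2=C_2(\omega,\bar q,d)\ge1$ such that*

$$\|\bar p\|\le C_2\big(\pi(f)+\|f\|/(\lambda T)\big).$$

*Proof.* Define $\bar\rho$ in the same way from $\rho_t$. By (21), $\bar p\le C\bar\rho$ and $\pi(\bar\rho)\le C\pi(f)$. Multiplying (20) by $e^{-t/T}/T$ and summing, we find

$$0\le(e^{1/T}-1)\bar p\le L_0\bar\rho+ef/T.$$

Taking the inner product with $\bar\rho\ge0$ gives

$$\lambda\big(\|\bar\rho\|^2-\pi(\bar\rho)^2\big)\le\mathcal E(\bar\rho)\le e\|f\|\,\|\bar\rho\|/T.$$

Hence $\|\bar\rho\|\le\pi(\bar\rho)+e\|f\|/(\lambda T)$. □

We now use the Harnack inequality to show that two evolutions must overlap.

LEMMA 4.3. *There are $T_1$ and $0<\kappa_1\le1/2$, depending only on $K,\omega,\bar q,d$, with the following property. Let $\lambda T\ge T_1$, and let two injections satisfy $\pi(f^\pm)=1$ and $\|f^\pm\|\le\lambda T$. Then*

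$$\sum_\Omega\min\{m_t^+,m_t^-\}\ge\kappa_1\qquad\text{for all }t\ge5T.$$

*Proof.* Put $\varphi_0(t)=e^{-|t|}/2$ and $\varphi(t)=\int_t^{t+1}\varphi_0$. For either injection and real $t$, define

$$\mu(t)=\sum_kp_k\,\varphi(t-k),\qquad\hat\rho(t)=\sum_k\rho_k\,\varphi_0(t-k).$$

Summation by parts and (20) give $\partial_t\mu\ge L_0\hat\rho$. By (21), $C_3^{-1}\mu\le\hat\rho\le C_3\mu$ for some $C_3=C_3(\omega,\bar q,d)$. At each site, $\mu$ is either positive for all $t$ or identically zero. Put $a=\hat\rho/(C_3\mu)$ in the first case and $a=1$ in the second. After the substitution $t=T(1+t')$, the function $\mu$ is a supersolution for $L=C_3TL_0$, with $\Lambda=C_3^2$. The gap of $L$ is $C_3\lambda T$.

Let $\bar\mu=T^{-1}\int_T^{2T}\mu\,dt$. Since $\pi(p_k)\le1$, with equality for $k\ge T-1$, we have $1/2\le\pi(\bar\mu)\le1$. Also $\int_T^{2T}\varphi(t-k)\,dt\le Ce^{-k/T}$ for $k\ge0$. Thus $\bar\mu\le C\bar p$, and Lemma 4.2 bounds $\|\bar\mu\|$ in terms of $\omega,\bar q,d$. By the Cauchy–Schwarz inequality,

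$$\pi(\min\{1,\bar\mu\})\ge\frac{\pi(\bar\mu)^2}{\pi(\bar\mu)+\|\bar\mu\|^2}\ge\eta(\omega,\bar q,d)>0.$$

If $T_1$ is large enough, Theorem 3.3 applies to both $\mu^+$ and $\mu^-$. Both are then at least $c_4$ on more than half of $\mathcal X\times[3T,4T]$. So some $t_*\in[3T,4T]$ has $\pi(\min\{\mu^+(t_*),\mu^-(t_*)\})\ge c_4/2$.

Choose an integer $R=R(c_4)$ such that $\sum_{|k-t|>R}\varphi(t-k)\le c_4/8$ for all $t$. Discard these tails from $\mu^\pm(t_*)$ and use $\varphi\le1$. We find integers $k^\pm$, within distance $R$ of $t_*$, with

$$\pi\big(\min\{p^+_{k^+},p^-_{k^-}\}\big)\ge\frac{c_4}{4(2R+1)^2}.$$

By (22), the overlap $\sum_\Omega\min\{m^+_t,m^-_t\}$ at time $\max\{k^+,k^-\}+d$ is at least $(1-\omega)^{\bar q(2R+d)}$ times this number. That time is at most $5T$ if $T_1\ge2(R+d)$, because $\lambda\le2$. The overlap cannot decrease afterwards. □

THEOREM 4.4. *Let $A$ be an irreducible singular $M$-matrix that is $K$-sectorial and has gap $\lambda$, and let (1) be consistent. Let the splittings have the form (2) with $0<\omega<1$. Then, for every $(\bar q,d)$-admissible schedule and every $x_0$, Algorithm 1 converges to a solution $x^*$ of (1), and*

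$$\|x_i-x^*\|_v\le C\,\pi_{\min}^{-1/2}e^{-c\lambda i}\,\|x_0-x^*\|_v,\qquad i\ge0.$$

*The constants $c,C>0$ depend only on $K,\omega,\bar q,d$.*

*Proof.* Put $T_2=\max\{T_1,\,8e^6C_2,\,2d+2\}$ and $T=\lceil T_2/\lambda\rceil$. Then $T_2\le\lambda T\le T_2+2$. Fix $i$ and two states $o,o'\in\Omega$, and let

$$g_t=(\delta_o-\delta_{o'})W_0\cdots W_{t-1}.$$

The positive and negative parts $g_t^\pm$ have equal mass, and this mass does not increase with $t$.

For $k\ge0$, move the time origin to $5kT$ and consider the injections $f_t^\pm=g^\pm_{5kT+t}/T$, $0\le t<T$. Put

$$\alpha_k=\pi(f^+)=\pi(f^-),\qquad\beta_k=\max_\pm\|f^\pm\|/(\lambda T).$$

For $t\ge T$ their evolutions satisfy $m_t^+-m_t^-=g_{5kT+t}$. Hence $g^\pm_{5kT+t}\le m^\pm_t$, and the mass of $g^+_{5kT+t}$ is $\alpha_k$ minus the overlap of $m_t^+$ and $m_t^-$.

Average over $5T\le t<6T$. We have $\alpha_{k+1}\le\alpha_k$, and Lemma 4.2 gives

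$$\beta_{k+1}\le\frac{e^6C_2}{\lambda T}(\alpha_k+\beta_k)\le\frac{\alpha_k+\beta_k}8.$$

If $\beta_k\le\alpha_k$, Lemma 4.3 and homogeneity give $\alpha_{k+1}\le(1-\kappa_1)\alpha_k$. Otherwise $\alpha_{k+1}\le\alpha_k<\beta_k$. In both cases,

$$\max\{\alpha_{k+1},2\beta_{k+1}\}\le(1-\kappa_1)\max\{\alpha_k,2\beta_k\}.$$

A density of mass at most one has norm at most $\pi_{\min}^{-1/2}$. Therefore $\alpha_k\le\pi_{\min}^{-1/2}(1-\kappa_1)^k$. The mass of $g_i^+$ is at most one, and it is at most $\alpha_k$ when $i\ge(5k+1)T$. So it is at most $C\pi_{\min}^{-1/2}e^{-c\lambda i}$.

Now $\mathbf e_i(o)-\mathbf e_i(o')=g_i\mathbf e_0$, and $o,o'$ are arbitrary. Hence

$$\max\mathbf e_i-\min\mathbf e_i\le C\pi_{\min}^{-1/2}e^{-c\lambda i}\,(\max e_0-\min e_0).$$

Since each $\mathcal T_i$ is stochastic, the intervals $[\min\mathbf e_i,\max\mathbf e_i]$ are nested. They shrink to a number $e_\infty$, and $x^*=\hat x+e_\infty v$ solves (1). Finally, $\|x_i-x^*\|_v\le\max\mathbf e_i-\min\mathbf e_i$, and $\max e_0-\min e_0\le2\|x_0-x^*\|_v$. □

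The dependence on $K$ cannot be dropped, even with no delays and at most two inner iterations.

EXAMPLE 1. Let $n$ be a large multiple of $4$, and let $A=I-P$, where $P_{z,z+1}=1$ with indices modulo $n$. Then

$$\pi_{\min}=1/n,\qquad\lambda=1-\cos(2\pi/n),\qquad K=1/\sin(\pi/n).$$

Use the block Jacobi splitting with blocks $\{2\ell-1,2\ell\}$, and take $H_\ell=O$, $\omega=1/2$ and $d=0$. In one random step the site advances by $0$, $1$ or $2$. The mean advance is $1/2$ if the current block has count one, and at least $3/4$ if it has count two.

Let $\{x\}$ denote the representative of $x$ modulo $n/2$ in $(-n/4,n/4]$. Set $q(\ell,i)=2$ if $\{2\ell+5i/8\}<0$, and $q(\ell,i)=1$ otherwise. For a path at site $z$ and outer index $i$, put $Y=\{z+5i/8\}$. As the index decreases by one, $Y$ changes by the advance minus $5/8$. When $2\le|Y|\le n/8$, it therefore has a drift of at least $1/8$ towards zero.

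For a small absolute constant $\vartheta>0$, the expectation of $e^{\vartheta|Y|}$ does not increase in such a step. It increases by at most a constant when $|Y|<2$. So a path starting with $|Y|\le1$ reaches $|Y|\ge n/8$ within $i$ steps with probability at most $C(i+1)e^{-\vartheta n/8}$.

Let $x_0$ be the indicator of the sites within distance $n/4$ of $0$. Apply the last estimate to paths starting near $-5i/8$ and near $n/2-5i/8$. It follows that $x_i$ has one component at least $3/4$ and another at most $1/4$ for all $i\le e^{c'n}$, with an absolute constant $c'>0$. The number of iterations is thus exponential in $K$, although $1/\lambda$ is of order $n^2$.

We end this section with three remarks.

First, the time scale $1/\lambda$ is already needed by the stationary method $J_\omega=I-\omega(I-P)$. Let $f$ attain the minimum that defines $\lambda$. Since $\|(I-P)g\|^2\le2\mathcal E(g)$, we have $\|g\|^2-\|J_\omega g\|^2\ge2\omega(1-\omega)\mathcal E(g)$. With (4) this gives

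$$1-\langle f,J_\omega^if\rangle=\omega\sum_{k<i}\langle f,(I-P)J_\omega^kf\rangle\le K\Big(\frac{\omega\lambda i}{2(1-\omega)}\Big)^{1/2}.$$

So at least $(1-\omega)/(2\omega K^2\lambda)$ steps are needed to halve this error in the norm $\|\cdot\|$.

Second, the theorem holds for each admissible schedule separately. It therefore covers counts chosen during the computation, for instance from inner residuals or from the load of the processors.

Third, the constants are not explicit, because Lemma 2.2 uses compactness. The theorem limits the loss caused by a varying schedule. It does not measure the gain from additional inner iterations.

## 5. Application to finite Markov chains

Let $B$ be irreducible and column stochastic, and let $A=I-B$. Then $v$ may be taken to be the stationary distribution, and $\pi_z$ is proportional to $(1-b_{zz})v_z$. The adjoint $Q=P^*$ is the transition matrix of the jump chain:

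$$Q_{zy}=b_{yz}/(1-b_{zz})\quad(y\ne z),\qquad Q_{zz}=0.$$

The numbers $K$ and $\lambda$ are the same for $P$ and $Q$. If $b=0$ and $x_0>0$, the limit of Algorithm 1 is a positive multiple of $v$. Hence (5) controls the relative error in every stationary probability.

We give two conditions that bound $K$ independently of the number of states. The first is well known; see [12]. The second can be checked without knowing the stationary distribution.

THEOREM 5.1. *The matrix $A=I-B$ is $K$-sectorial in each of the following cases.*

*(a) The flow $\pi_zQ_{zy}$ is a nonnegative combination of directed cycles of length at most $m$. One may take $K=2m$.*

*(b) $Q_{zy}=0$ for $|z-y|>m$, and for each $z<n$ there is $k\le m$ with $(Q^k)_{z,z+1}\ge\vartheta>0$. One may take $K=4m^5\vartheta^{-m}$.*

*In these cases Theorem 4.4 holds with constants that depend only on $\omega,\bar q,d,m$ and, in case (b), on $\vartheta$.*

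*Proof.* (a) Up to its weight, a cycle $(z_k)$ contributes

$$\sum_k\big(f(z_k)-f(z_1)\big)\big(g(z_k)-g(z_{k+1})\big)$$

to $\langle f,(I-Q)g\rangle$. In absolute value, this is at most $m$ times the product of the Euclidean norms of the increments of $f$ and $g$ along the cycle. Sum over the cycles and use the Cauchy–Schwarz inequality.

(b) Put $\nabla_jf=f(j)-f(j+1)$ and $S_{jk}=\sum_{z\le j,\,y\le k}\pi_z(I-Q)_{zy}$. The matrix with entries $\pi_z(I-Q)_{zy}$ has zero row and column sums. Hence

$$\langle f,(I-Q)g\rangle=\sum_{j,k<n}S_{jk}\,\nabla_jf\,\nabla_kg.$$

For $j\le k$, the number $S_{jk}$ is the flow from $\{z\le j\}$ to $\{y>k\}$. For $j\ge k$, it is the flow from $\{z>j\}$ to $\{y\le k\}$. So $0\le S_{jk}\le\min\{S_{jj},S_{kk}\}$, and $S_{jk}=0$ for $|j-k|\ge m$. It follows that

$$|\langle f,(I-Q)g\rangle|\le2m\Big(\sum_jS_{jj}(\nabla_jf)^2\Big)^{1/2}\Big(\sum_jS_{jj}(\nabla_jg)^2\Big)^{1/2}.$$

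Invariance of $\pi$ gives $\pi_{z+1}\ge\vartheta\pi_z$. Therefore $S_{jj}\le\sum_{j-m<z\le j}\pi_z\le m\vartheta^{1-m}\pi_j$. Finally, for the stationary chain $\xi_k$ with transition matrix $Q$,

$$\vartheta\sum_j\pi_j(\nabla_jf)^2\le\sum_{k=1}^m\mathbb E\big(f(\xi_0)-f(\xi_k)\big)^2\le2m^3\mathcal E(f).$$

Combining these three estimates proves (b). □

Case (b) imposes neither reversibility nor a product form. It applies to finite quasi-birth-and-death chains with a fixed number of phases, whenever each state reaches the next one within a bounded number of steps with probability bounded below. For such chains the constants in (5) do not depend on the number of levels.
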